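# Lower bounds for the Non-Disjoint m-Ring-Star Problem on planar networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fouilhoux and Questel proved, by a reduction from bin packing, that it is NP-complete to decide whether a two-index vector decomposes into non-disjoint ring-stars. We determine how hard ring design remains when bandwidth plays no role. Under the Exponential Time Hypothesis, neither feasibility nor decomposability can be decided in time $2^{o(n/\log^3 n)}$ on planar $n$-node networks of treewidth $O(\log n)$, or in time $f(w)\,n^{2^{o(w)}}$ on planar networks of pathwidth $w$. This holds with unit demands, fixed assignments, zero costs and no binding capacity. The second bound is tight: if one ring can carry the total demand, the problem with $m$ rings is solvable on treewidth $w$ in time $(m+1)^{2^{O(w)}}$, up to a polynomial factor. The same bounds hold for Path Cover. Without any hypothesis, we also give planar instances whose ring-star polytope has extension complexity $2^{\Omega(n/\log^4 n)}$.

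**Keywords.** Non-disjoint m-ring-star problem, planar network, treewidth, extended formulation, path cover.

**Mathematics Subject Classification.** 90B10, 90C57, 90C60, 68Q27.

## 1. Introduction

An SDH network survives a cable failure because each of its rings is an elementary cycle. Different rings may nevertheless run through the same cable. Fouilhoux and Questel [9] captured these two features in the Non-Disjoint m-Ring-Star Problem (NDRSP).

An instance $I$ has a mixed graph $G=(V,E,A)$ with $n$ nodes, among which are a depot $0$ and a set $U$ of clients with demands $d_i$. A *ring* is an elementary cycle of $(V,E)$ through $0$. A solution consists of $m\ge1$ rings, and assigns each client $i$, through one arc $(i,j)\in A$ with $j\ne0$, to one ring containing $j$. A ring serves a demand of at most $Q$, and an edge $e$ lies on at most $\gamma_e$ rings. The sum of the routing and assignment costs is minimized. We allow a ring to be repeated or to serve no client.

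The *two-index vector* $(x,y)$ of a solution records the number $x_e$ of rings on each edge and the selected arcs. The Ring-Star Decomposition Problem (RSDP) asks whether a given vector comes from a solution. It is shown to be NP-complete in [9], which leads the authors to a three-index formulation and a Branch-and-Cut algorithm. They test it on random planar networks and on real ones, and they attribute its sensitivity to $m$ to symmetry. In their reduction the network has a single cycle, and all the difficulty lies in packing the demands. One may therefore hope for much better algorithms and formulations when bandwidth is ample and the network is planar or has small treewidth.

Related problems support this hope. Without bandwidth limits, the disjoint version of the problem [1] is solved by standard dynamic programming in time $2^{O(w\log w)}n^{O(1)}$ on treewidth $w$. Döring *et al.* [5] obtain the same running time for closed walks with edge capacities and no load limit. On planar graphs this gives $2^{O(\sqrt n\log n)}$. The work closest to ours is that of Foucaud, Majumder, Mömke and Roshany-Tabrizi [8] on *Path Cover*, where all nodes must be covered by a minimum number of possibly intersecting elementary paths. They solve it in time $n^{w^{O(w)}}$ and leave open whether it is fixed-parameter tractable in $w$.

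We show that rings which are both elementary and non-disjoint behave very differently. Call an instance *free* if its demands are 1, $Q=|U|$, $\gamma_e=m$ for every edge, all costs are zero, and the only arc of client $i$ is $(i,i)$. A free instance simply asks whether $m$ rings can cover $U$. Under the Exponential Time Hypothesis (ETH), free planar instances need nearly exponential time, and on pathwidth $w$ the exponent of $n$ must be exponential in $w$. Knowing the two-index vector does not help.

Bounds of these shapes are known for other problems, including planar subgraph isomorphism [4], coloring parameterized by clique-width [7] and high-multiplicity bin packing [14]. Logarithmic separators likewise underlie doubly exponential lower bounds such as those of [6]. Our exclusive-or gadget and its crossing are due to Garey, Johnson and Tarjan [10]. Our algorithm takes the squared determinant and minimum-cost basis ideas from Bodlaender, Cygan, Kratsch and Nederlof [3], and applies them to symmetric tensors.

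In Section 2 we make each ring simulate Boolean circuits. Sections 3 and 4 derive the two conditional lower bounds. Section 5 gives an unconditional bound on linear descriptions. Section 6 presents the matching algorithm for $Q\ge d(U)$ and answers the question of [8] negatively, unless FPT = W[1].

We write $d(U)$ for the total demand and $|I|$ for the encoding length. Treewidth and pathwidth refer to the undirected graph underlying $E\cup A$. We use ETH through its consequence that 3-SAT with $N$ clauses has no $2^{o(N)}$-time algorithm [12].

## 2. Modeling computations by rings

### 2.1. Blocks

Our circuits have NOT gates and binary AND gates. Their inputs and gates are called *signals*, and the size of a circuit is its number of signals. An input assignment is *accepted* if the output signal is 1.

An *exact system* is a set of equations $\sum_{v\in C}z_v=1$ in binary variables, with $1\le |C|\le3$. A circuit translates into an exact system of linear size as follows. Every signal $a$ gets variables $a,\bar a$ with $a+\bar a=1$. A gate $g=\neg a$ gives $g+a=1$. A gate $g=a\wedge b$ gives
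$$g+g'+\bar a=1,\qquad g+g''+\bar b=1,\qquad a+g''+g'''=1,$$
with three new variables. Finally, the output is set to 1. The solutions correspond bijectively to the accepted assignments, and every variable is an affine function of the signals.

A *block* is a plane multigraph with two nodes $\alpha,\beta$ of degree 1 and all other nodes of degree 3. Its edges are partitioned into a perfect matching, the *links*, and disjoint even cycles, the *switches*. A *setting* consists of all links and one of the two perfect matchings of each switch. It is thus an $\alpha$–$\beta$ path together with some cycles. Certain switch edges, at most one per switch, are called *ports*.

**Lemma 2.1.** *Given a circuit of size $O(s)$ and a list $a_1,\dots,a_h$ of its signals, with $h=O(s)$, one can build in polynomial time a block with $O(s^2)$ nodes and ports $f_1,\dots,f_h$ such that:*

*(i) $\alpha,f_1,\dots,f_h,\beta$ lie in this order on the upper side of the outer face;*

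*(ii) each accepted assignment yields a setting which is a Hamiltonian path and contains $f_j$ exactly when $a_j=1$, and whose incidence vector is a fixed affine function of the signals;*

*(iii) if a setting has no cycle avoiding the ports, then some accepted assignment has $a_j=1$ exactly for the ports $f_j$ in the setting.*

*Proof.* Take the exact system of the circuit and add new variables $z_j$ with $z_j+a_j=1$. On a horizontal line from $\alpha$ to $\beta$, place one digon for each variable, starting with $z_1,\dots,z_h$, and then one selector for each equation. Join consecutive pieces by links.

• *Digons.* A digon is a switch made of two parallel edges. Its variable has value 1 when the lower edge is used. The port $f_j$ is the upper edge of the digon of $z_j$.

• *Selectors.* The selector of an equation with $k$ variables has $k$ square switches $q_iq'_ip'_ip_i$. The nodes $q_1,q'_1,\dots,q_k,q'_k$ lie on the line, and $p_i,p'_i$ lie above $q_i,q'_i$. The links are $q'_iq_{i+1}$ and $p'_ip_{i+1}$ for $i<k$, and $p'_kp_1$, which is drawn on top. The selector is entered at $q_1$ and left at $q'_k$.

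Call square $i$ *vertical* if $q_ip_i$ and $q'_ip'_i$ are used. With no vertical square, the top nodes form a cycle. Two vertical squares with no vertical square between them also enclose a cycle. With exactly one vertical square, the setting traverses the selector as a single path.

We want square $i$ to be vertical exactly when the $i$-th variable of the equation is 1. Equivalently, exactly one of $q_iq'_i$ and the lower edge of that variable must be used.

• *Couplings.* To *couple* two switch edges $e,e'$ on a common face, subdivide them by nodes $u_1,\dots,u_4$ and $v_1,\dots,v_4$, and draw the four links $u_iv_i$ side by side. The old and new settings correspond: a used edge becomes its first, third and fifth pieces, and an unused edge becomes its second and fourth pieces.

If both edges are used, the new setting contains the cycle $u_2u_3v_3v_2$. If neither is used, it contains $u_1u_2v_2v_1$. Otherwise the coupling is *satisfied*, and the used edge, say $e$, is just replaced by a path through $u_1v_1v_2u_2u_3v_3v_4u_4$.

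• *Crossings.* For each pair $e,e'$ of which exactly one must be used, draw a curve from $e$ to $e'$ below the line. Slightly perturbed semicircles with distinct ends cross pairwise at most once and have no triple point. Process the curves one at a time, replacing each by a narrow bundle of links as follows. Wherever the curve crosses an existing link, insert a digon into that link, so that the curve crosses both edges of the digon. The curve now meets switch edges $e,e_1,e'_1,\dots,e_t,e'_t,e'$ in this order. Couple $e$ with $e_1$, then $e'_1$ with $e_2$, and so on up to $e'$.

All these couplings are satisfied if and only if exactly one of $e,e'$ is used and each $e'_i$ has the same status as $e$. A later curve ending on an already subdivided edge ends on a first or fifth piece, which has the status of that edge.

There are $O(s)$ curves, so the block has $O(s^2)$ nodes. Nothing is added above the ports, which gives (i). An accepted assignment determines a setting satisfying every selector and coupling. This setting has no cycle, and each of its switches follows one variable of the system. This gives (ii).

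For (iii), note that inserting a digon or a satisfied coupling only lengthens the cycles of a setting. If some coupling is violated, the last one violated in the order of construction therefore yields a cycle avoiding the ports. If no coupling is violated, a violated selector yields such a cycle. In the remaining case the digons solve the system. □

### 2.2. Ring programs

A *program* is a rooted tree whose nodes are called *stations*. A station $\nu$ has a positive integer $D_\nu$ and a circuit, with the following distinguished signals:

- an *incoming word*, that is, a tuple of signals, unless $\nu$ is the root;
- for each child $\mu$, an *entry signal* and an *outgoing word* as long as the incoming word of $\mu$;
- some *tests*, each with a *quota* in $\{0,\dots,D_\nu\}$.

The children of $\nu$ are partitioned into groups, and the numbers $D_\mu$ in each group sum to $D_\nu$. Every accepted assignment must set exactly one entry signal of each group to 1. It must also set to zero the outgoing word of each child whose entry signal is 0. The program has *width* $s$ if each circuit and each list of distinguished signals has size at most $s$.

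A *run* visits the root and chooses an accepted assignment at every station it visits. From a visited station, it visits exactly the children whose entry signal is 1, and their incoming words must equal the corresponding outgoing words. Let $m=D_{\rm root}$. The *total* of a signal in a family of runs is the number of runs that visit its station and set it to 1. A *solution* is a family of $m$ runs in which every station $\nu$ is visited $D_\nu$ times and the total of every test is at least its quota.

A *profile* prescribes a total for every signal, equal to the quota for tests. It is *admissible* if the program either has no solution or has a solution with these totals.

**Theorem 2.2.** *From a program of width $s$ one can build, in time polynomial in $s$ and $\sum_\nu D_\nu$, a free planar instance with $m$ rings and the following properties.*

*(i) It has $O(s^2\sum_\nu D_\nu)$ nodes and treewidth $O(s)$. Its pathwidth is $O(s)$ if every station has at most one child.*

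*(ii) It is feasible if and only if the program has a solution. Moreover, each test has an associated edge, and the vectors of loads on these edges in feasible solutions are exactly the vectors of test totals in solutions of the program.*

*(iii) From an admissible profile one can compute a vector $(x,y)$ which decomposes if and only if the program has a solution.*

*Proof.* Apply Lemma 2.1 at each station $\nu$, adding NOT gates if necessary, to get a block $B_\nu$ with ends $\alpha_\nu,\beta_\nu$. From left to right, its ports represent:

1. the negated bits of the incoming word;
2. the tests;
3. for each child, the outgoing word in reverse order, followed by the entry signal.

Assemble the blocks from the leaves upwards. For a child $\mu$ of $\nu$, replace its entry port $ab$ by a small copy of the drawing of $B_\mu$ and its descendants, attached by edges $a\alpha_\mu$ and $\beta_\mu b$. The outgoing ports $f_h,\dots,f_1$ and the incoming ports $g_1,\dots,g_h$ now appear in this order on the upper side, with no other port between them. Couple $f_j$ with $g_j$ along nested curves. Finally, join the depot to both ends of the root block. This gives a plane multigraph $H$.

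The links of $B_\mu$ and those of the couplings with its parent are said to *belong* to $\mu$. Let $T_\mu$ be the set of ends of the links belonging to $\mu$ or to its descendants. Put $\rho_e=D_\mu$ on the links belonging to $\mu$. On a test port let $\rho_e$ be the quota, and elsewhere let $\rho_e=0$.

To obtain $G$, replace every edge $e$ of $H$ by $\max(1,\rho_e)$ parallel paths of length two. Their middle nodes are clients if $\rho_e>0$, and there are no other clients. A ring contains at most one of these paths, since two of them form a cycle missing the depot. Hence the instance is feasible if and only if $H$ has $m$ rings using each edge $e$ at least $\rho_e$ times. The edge associated with a test of quota 0 is either edge of its path. For a positive quota, we use an edge of its digon's switch whose status is always that of the port. Such an edge exists because the lower edge of the digon has been subdivided, and it is replaced by a single path.

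• *Size and width.* The number of nodes is as stated. A planar graph with $N$ nodes has pathwidth $O(\sqrt N)$ [2], so $B_\nu$ has a path decomposition of width $O(s)$. Let $X_\nu$ contain $\alpha_\nu,\beta_\nu$, the ends of the ports of $B_\nu$, and the nodes subdividing these ports. Then $|X_\nu|=O(s)$. Add to every bag the depot, $X_\nu$, and the corresponding set of the parent. Join the first bag of each child to the last bag of its parent. This decomposes $H$ as required. Passing to $G$ increases the width by at most one, which proves (i).

• *From runs to rings.* Given a run, take the Hamiltonian path of Lemma 2.1(ii) in every visited block. No port leading to an unvisited child is used. For a visited child, substitute its path for the entry port. Exactly one of $f_j,g_j$ is used for each $j$, so the couplings with the parent are satisfied. The result is a ring containing all links that belong to visited stations. A solution of the program therefore gives a feasible solution with the same test totals.

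• *From rings to runs.* Consider $m$ rings of $H$ that meet the requirements $\rho$.

**Claim 2.3.** For every station $\nu$, exactly $D_\nu$ rings meet $T_\nu$. Each of them contains all links belonging to $\nu$, and uses the ports of $B_\nu$ according to an accepted assignment.

All $m$ rings meet $T_{\rm root}$. Suppose that exactly $D_\nu$ rings meet $T_\nu$, and let $R$ be one of them. Each link belonging to $\nu$ is used at least $D_\nu$ times, so $R$ contains them all. Thus $R$ uses exactly one non-link edge at each node of $B_\nu$.

Removing a port $ab$ from its switch leaves a path of odd length, along which $R$ alternates. So even if this port has been replaced or subdivided in $H$, the ring uses both or neither of the edges that stand for it at $a$ and $b$. We say that it uses the port in the first case. In this way $R$ defines a setting of $B_\nu$. A cycle of this setting that avoids the ports would be a cycle inside $R$ missing the depot, which is impossible. Lemma 2.1(iii) gives the accepted assignment.

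Let $\mu$ be a child of $\nu$. The only edges leaving $T_\mu$ are those standing for its entry port and outgoing ports in $B_\nu$. When the entry signal is 0, all these ports are unused. Hence $R$ meets $T_\mu$ exactly when the entry signal is 1. Each group of children thus partitions the $D_\nu$ rings. A child $\mu$ needs at least $D_\mu$ of them, and these numbers sum to $D_\nu$. So it gets exactly $D_\mu$, which completes the induction. ◇

A ring meeting $T_\mu$ contains the four links between $f_j$ and $g_j$. It contains neither 4-cycle of a violated coupling, so it uses exactly one of the two ports. The outgoing and incoming words therefore agree. Each ring defines a run, and these runs form a solution whose test totals are the loads of the test ports. This proves (ii).

• *The two-index vector.* Give value 0 to the signals of unvisited stations. The output signal of a station then indicates whether it is visited. By Lemma 2.1(ii), the incidence vector of the ring built from a run is a fixed linear function of its signals. The same holds on the couplings between blocks, where it depends only on the entry signal and one outgoing bit.

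A profile therefore determines a load $\hat x_e$ on each edge of $H$. If the profile comes from a solution, then $0\le\hat x\le m$, and $\hat x_e=\rho_e$ whenever $\rho_e>0$. If these conditions fail, the program has no solution and we take $x=0$. Otherwise, put $x=1$ on the paths through clients and $x=\hat x_e$ on the path replacing any other edge $e$. In both cases $y=1$.

If the program has a solution, one with the given profile decomposes $(x,y)$. Conversely, a decomposition is a feasible solution, and (ii) applies. □

## 3. Planar networks

We now let the rings carry the variables of a formula along trees. Many rings cross the same small separator, and each is recognized by the word it carries.

**Theorem 3.1.** *Assume ETH. On free planar instances of treewidth $O(\log n)$, neither NDRSP feasibility nor RSDP can be decided in time $2^{o(n/\log^3n)}$ or in time $2^{o(m)}n^{O(1)}$.*

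*Proof.* By Section 2.1, a 3-SAT formula reduces to an exact system of linear size. Replace a variable with $t>3$ occurrences by copies $z_1,\dots,z_t$, tied by $z_i+z'_i=1$ and $z'_i+z_{i+1}=1$ for $i<t$. Every variable now occurs in at most three equations. Under ETH, such systems with $N$ variables cannot be solved in time $2^{o(N)}$.

Each equation shares a variable with at most six others. Partition the equations greedily into seven classes of pairwise disjoint equations. For each class, build a binary tree of depth $O(\log N)$ whose leaves are the $N$ variables, such that each equation $C$ of the class is the leaf set of some station $\nu_C$. Let $D_\nu$ be twice the number of leaves below $\nu$. Add a root with $D_{\rm root}=m=2N$. Its children are the roots of the seven trees, each in its own group.

A word is a triple $(v,r,b)$, where $v$ is a variable written in binary and $r,b$ are bits. The stations act as follows.

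- The root chooses any word and sends it to all seven children.
- An inner station of a tree sends its incoming word to one freely chosen child. Its two children form one group.
- The leaf $v$ accepts only words starting with $v$. It has tests $r$ and $\neg r$, each with quota 1.
- The station $\nu_C$ has, in addition, the test $r\wedge b$ with quota 1 and the test $r\wedge\neg b$ with quota $|C|-1$.

In every tree, a run must end at the leaf named by its word. By the leaf tests, a solution has exactly one run for each pair $(v,r)$. Let $z_v$ be the bit $b$ of the run $(v,1)$. The tests at $\nu_C$ say that $\sum_{v\in C}z_v=1$, so $z$ solves the system.

Conversely, a solution $z$ of the system gives a solution of the program with words $(v,1,z_v)$ and $(v,0,1-z_v)$. The two runs of $v$ follow the same route, and they take both values of $r$ and both values of $b$. Write each outgoing bit of an inner station as the conjunction of an incoming bit and an entry signal. Then every signal other than the two tests of an equation depends, on these runs, only on $(v,r)$ or only on $(v,b)$. Its total can be computed without knowing $z$. Each test has a total equal to its quota. We have thus computed an admissible profile.

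The width is $O(\log N)$, and $\sum_\nu D_\nu=O(N\log N)$. Theorem 2.2 gives equivalent instances of both problems, with treewidth $O(\log N)$ and $2N=m\le n=O(N\log^3N)$. Either running time would solve the system in time $2^{o(N)}$. □

Feasibility of any free instance can be decided in time $2^{O(n)}$: list the node sets of rings and solve a set cover problem, both by dynamic programming over subsets. Under ETH, planarity can therefore save at most a polylogarithmic factor in the exponent.

## 4. Networks of small pathwidth

In *Unary Bin Packing*, items with sizes written in unary must be packed into $k$ bins of size $L$. Jansen, Kratsch, Marx and Schlotter [13] proved that this problem is W[1]-hard in $k$. They also proved that, under ETH, it has no algorithm running in time $f(k)N^{o(k/\log k)}$, where $N$ is the input length and $f$ is computable. We encode the $k$ bins in a network of pathwidth $O(\log k)$, without using demands.

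**Theorem 4.1.** *On free planar instances, NDRSP feasibility and RSDP are W[1]-hard parameterized by the pathwidth $w$. Assuming ETH, neither can be decided on these instances in time $f(w)\,n^{2^{o(w)}}$ for any computable $f$.*

*Proof.* Discard trivial instances and add unit items, so that the total size is $M=kL$ and $k\ge2$. Name the bins by distinct words of $\{0,1\}^h$, where $h=\lceil\log_2k\rceil$. Partition the *slots* $1,\dots,M$ into intervals, one per item, whose lengths are the item sizes.

The program is a path consisting of the root, one station per slot, and one station per bin. Every station has $D_\nu=2M$. A word is $(r,i,\sigma)$, where $r$ is a bit, $i\in\{0,1\}^h$, and the state $\sigma$ is *fresh*, *active* or *done*. The components $r$ and $i$ never change. Runs with $r=1$ are called *real*.

The root emits any word in the fresh state. It has the test $\neg r$ with quota $M$.

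At a slot, a fresh run either stays fresh or *starts*, becoming active. A run that arrives active *ends*, becoming done, and a done run stays done. Every slot has the test $r\wedge\mathrm{start}$ with quota 1. If slots $\tau-1$ and $\tau$ belong to the same item, slot $\tau$ also computes
$$\omega=r\wedge(\mathrm{start}\vee\mathrm{end}),\qquad \xi_j=i_j\oplus\mathrm{end}\quad(j=1,\dots,h),$$
and has the tests
$$\omega\wedge\xi_j,\qquad\omega\wedge\neg\xi_j,\tag{4.1}$$
each with quota 1.

The station of bin $c$ leaves the word unchanged. It has the test $r\wedge[i=c]$ with quota $L$.

Consider a solution. There are at most $M$ real runs, and each starts at most once. So there are exactly $M$, one starting at each slot. At a slot $\tau$ with tests (4.1), exactly two runs have $\omega=1$, namely the real runs starting at $\tau$ and at $\tau-1$. The tests force their values of $\xi_j$ to differ, which means that their bits $i_j$ agree. All real runs of an item therefore carry the same $i$. The bin tests force each of the $k$ bins to be carried by exactly $L$ real runs. This is a packing.

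Conversely, take a packing. For each slot whose item is in bin $i$, let two runs start at that slot: one with $(r,i)=(1,i)$, and one with $r=0$ and the bitwise complement of $i$. This is a solution in which every test has a total equal to its quota. At each station, the following distributions over the runs do not depend on the packing:

- that of $r$ together with the old and new states;
- for each $j$, that of $i_j$ together with the old and new states;
- that of $(r,i)$.

The circuits can be written so that every signal, except the tests (4.1), is a function of just one of these tuples. So we can compute an admissible profile.

The program has width $O(\log k)$. Theorem 2.2 gives equivalent instances of both problems, of polynomial size and pathwidth $O(\log k)$. This is a parameterized reduction. An algorithm with the stated running time would solve Unary Bin Packing in time $f'(k)N^{k^{o(1)}}$, contrary to [13]. □

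## 5. Polyhedral study

The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase when one passes to a face or a linear image. Göös, Jain and Watson [11] constructed an infinite family of bounded-degree graphs $K$ whose stable set polytopes have extension complexity $2^{\Omega(N/\log N)}$, where $N$ is the number of nodes.

We consider two polytopes. The first is the convex hull of the two-index vectors. The second is the convex hull of the integer points of the natural formulation (NF) of [9], which has one edge vector $x^t$ for each ring.

**Theorem 5.1.** *For infinitely many $n$, there is a free planar instance with $n$ nodes and treewidth $O(\log n)$ for which both polytopes have extension complexity $2^{\Omega(n/\log^4n)}$.*

*Proof.* Write an equation $z_u+z_v+z_{uv}=1$ for each edge $uv$ of $K$, and bound the occurrences as in Section 3. The resulting system has $O(N)$ variables, and its solutions project onto the stable sets of $K$.

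Take the program of Theorem 3.1, and add the test $r\wedge b$ with quota 0 at every leaf $v$ of the first tree. In any solution its total is $z_v$. By Theorem 2.2(ii), the first polytope projects onto the stable set polytope of $K$. Since $N\le n=O(N\log^3N)$, the bound follows.

Now consider an integer point of (NF). The degree and connectivity inequalities of (NF) state that $x^t$ has maximum degree at most 2 and joins each client it serves to the depot by two edge-disjoint paths. So if $x^t$ serves a client, it contains a ring through all its clients. Every $x^t$ serves a client, since the $m$ clients on a root link need different rings. Thus every integer point contains a feasible solution, possibly with extra edges.

Every node of $H$ other than the depot lies on exactly one link. By Claim 2.3, the number of rings through each node of $H$ is therefore the same in all feasible solutions, and so is the total number of edges. Hence the face minimizing $\sum_{t,e}x^t_e$ is the convex hull of the feasible solutions without extra edges. Summing over $t$ maps it onto the first polytope. □

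## 6. Dynamic programming algorithm

This section shows that the exponent in Theorem 4.1 has the right form. A ring can cross a separator of size $w$ in $w^{O(w)}$ ways, and counting the rings of each kind leads to the running time of [8]. We replace these kinds by coordinates in a space of dimension $2^{O(w)}$.

Compute a tree decomposition of width at most $2w+1$, in time $2^{O(w)}n$ [15]. For $F\subseteq E\cup A$, let $\partial F$ consist of the depot and the nodes incident with elements both inside and outside $F$. In the usual way, the decomposition yields a rooted binary tree with leaf set $E\cup A$ such that the leaf set $F$ of every subtree has $|\partial F|\le p:=2w+3$. Only these sets $F$ are considered below. We assume that a ring exists and that every client has an arc, since otherwise the instance is infeasible.

Let $M_F$ have a row for each $R\subseteq F\cap E$ and a column for each $R'\subseteq E\setminus F$. Its entry is 1 if $R\cup R'$ is a ring, and 0 otherwise.

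**Lemma 6.1.** *The rational rank of $M_F$ is at most $\kappa:=36^p$.*

*Proof.* The row of $R$ is zero unless $R$ has maximum degree at most 2, has degree 0 or 2 outside $\partial F$, and has no cycle missing $\partial F$. When these conditions hold, suppress the nodes outside $\partial F$ to obtain a multigraph on $\partial F$, the *trace* of $R$. Define the traces of columns likewise. An entry is 1 exactly when the two traces form a single cycle through the depot.

Group the rows and the columns by the degree vectors of their traces. This gives at most $9^p$ submatrices. In a nonzero submatrix, the degrees sum to 2 on a set $X\ni0$ and to 0 elsewhere. Delete one edge at the depot, from the row trace if it has one and from the column trace otherwise. The entry is 1 exactly when the remaining $|X|-1$ edges form a spanning tree of $X$.

The entry is therefore the squared determinant of their oriented incidence matrix, with the depot row removed. Laplace expansion writes this determinant as a sum of at most $2^p$ products of a function of $R$ and a function of $R'$. So the submatrix has rank at most $4^p$. □

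**Theorem 6.2.** *If $Q\ge d(U)$, then NDRSP and RSDP can be solved in time $(m+1)^{2^{O(w)}}|I|^{O(1)}$ on instances of treewidth $w$. Costs, assignment arcs and edge capacities may be arbitrary.*

*Proof.* We treat one ring, then $m$ rings, and then the costs.

• *One ring.* There are $p^{O(p)}$ traces, and the trace of a union is determined by the traces of its parts. We can thus find one representative of every trace that occurs, from the leaves upwards for rows and from the root downwards for columns. Gaussian elimination then gives a basis among the rows of $M_F$. Let $u_F(R)$ be the coordinate vector of row $R$ in this basis. For $F=E\cup A$, it is the scalar 1 if $R$ is a ring and 0 otherwise.

Let $F$ have children $F_1,F_2$, with basis rows $S_i$ and $S'_j$. We have
$$M_F[R_1\cup R_2,R']=M_{F_1}[R_1,R_2\cup R']=M_{F_2}[R_2,R_1\cup R'].$$
Expanding first $R_1$ and then $R_2$ gives
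$$u_F(R_1\cup R_2)_k=\sum_{i,j}\pi_{ijk}\,u_{F_1}(R_1)_i\,u_{F_2}(R_2)_j,\qquad \pi_{ijk}:=u_F(S_i\cup S'_j)_k.\tag{6.1}$$

• *Several rings.* For $x\in\{0,\dots,m\}^{F\cap E}$, put
$$\Phi_F(x)=\sum u_F(R^1)\otimes\cdots\otimes u_F(R^m),$$
where the sum runs over the $m$-tuples of subsets of $F\cap E$ whose incidence vectors add up to $x$. This tensor is symmetric, so it is described by at most $(m+1)^\kappa$ entries. Their bit length is polynomial in $m$, $\kappa$ and $|E|$. At the root, $\Phi(x)$ is the number of ordered decompositions of $x$ into rings.

At a leaf $F=\{e\}$, the entries are the coefficients of the polynomial
$$\binom m{x_e}\langle u_F(\{e\}),\zeta\rangle^{x_e}\langle u_F(\emptyset),\zeta\rangle^{m-x_e}$$
in the variables $\zeta$, divided by the corresponding multinomial coefficients. At a leaf that is an arc, the tensor is $u_F(\emptyset)^{\otimes m}$. Elsewhere, with $x_1,x_2$ the restrictions of $x$, equation (6.1) gives
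$$\Phi_F(x)_{k_1\dots k_m}=\sum_{\mathbf i,\mathbf j}\Phi_{F_1}(x_1)_{\mathbf i}\,\Phi_{F_2}(x_2)_{\mathbf j}\prod_{t=1}^m\pi_{i_tj_tk_t}.\tag{6.2}$$
A term depends only on how often each triple $(i,j,k)$ occurs. There are at most $(m+1)^{\kappa^3}$ such patterns, and the number of terms with a given pattern is a product of multinomial coefficients. Hence (6.2) can be evaluated within the claimed time.

Since $Q\ge d(U)$, a vector $(x,y)$ decomposes if and only if $x_e\le\min(\gamma_e,m)$ for all $e$, $\Phi(x)\ne0$, and the following *node conditions* hold: each client selects exactly one arc, and the head of each selected arc meets an edge with $x_e>0$. This solves RSDP.

• *Costs.* Call a vector $(x,y)$ on $F$ *valid* if it respects the bounds on $x$, selects at most one arc per client, and satisfies the node conditions at the nodes incident with $F$ outside $\partial F$. Its *signature* has three bits for each node of $\partial F$. They record whether the node selects an arc, is the head of a selected arc, and meets an edge with $x_e>0$. The signatures of valid vectors on $F_1$ and $F_2$ determine whether their union is valid and, if so, its signature.

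For each $F$ and signature, we keep a list of valid vectors with the following property. The tensor of every valid vector with this signature is a linear combination of the tensors of listed vectors of no greater cost.

At a leaf, list all valid vectors. Elsewhere, form all valid unions of listed vectors of the two children. The property holds because (6.2) is bilinear and costs add. Then scan each list by increasing cost, and discard a vector if its tensor lies in the span of those already kept. This preserves the property and leaves at most $(m+1)^\kappa$ vectors for each of the at most $8^p$ signatures. At the root, a cheapest listed vector with $\Phi\ne0$ is optimal. If there is none, the instance is infeasible.

Finally, the rings themselves can be recovered. Prescribing whether $R^1$ contains given edges changes only the leaf tensors, and keeps the symmetry in the other $m-1$ factors. The same computation thus lets us fix $R^1$ edge by edge. We subtract it from $x$ and repeat. □

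The assumption on $Q$ cannot be dropped unless P = NP, because the bin packing instances of [9] have treewidth 2.

**Corollary 6.3.** *Path Cover is solvable in time $n^{2^{O(w)}}$ on graphs of treewidth $w$. On planar graphs it is W[1]-hard parameterized by the pathwidth $w$, and under ETH it has no algorithm running in time $f(w)\,n^{2^{o(w)}}$ or $2^{o(n/\log^3n)}$.*

*Proof.* For the algorithm, make every node a client. Add two nodes adjacent to all clients, and a depot adjacent only to these two nodes. Rings then correspond to paths of the original graph, and the treewidth grows by at most 3. Apply Theorem 6.2 to this free instance for $m=1,\dots,n$.

For the lower bounds, take $G$ and $x$ from Theorem 2.2. Delete the depot, its two neighbors, and every non-client middle node whose edges have $x_e=0$. Attach $m$ pendant nodes to each end of the root block.

If $x$ decomposes, its rings give $m$ paths covering the new graph. Conversely, if $m$ paths cover the new graph, their ends are the $2m$ pendant nodes. Every path containing a client then joins the two ends of the root block. These paths give at most $m$ rings covering $U$, so the instance is feasible. The reductions of Sections 3 and 4 therefore apply. □

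## 7. Concluding remarks

The difficulty of the NDRSP does not come only from packing demands or from the symmetry of a formulation. Under ETH, covering clients with elementary rings that may share cables already takes nearly exponential time on planar networks, even when the load of every cable is given. This also limits the column generation approach suggested in [9]. On the networks of Theorem 3.1, standard dynamic programming prices a single ring in time $n^{O(\log\log n)}$, yet the lower bound applies to the complete algorithm.

Two questions remain. For free planar instances, a factor $\log^3n$ separates the exponents of the lower and upper bounds, and we do not know whether time $2^{o(n)}$ is possible. It would also be interesting to find the best constant $c$ for which the problem with $Q\ge d(U)$ and $m\le n$ can be solved in time $f(w)\,|I|^{O(c^w)}$.
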